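\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CH}{\mathcal H}
\newcommand{\CX}{\mathcal X}
\newcommand{\CF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\err}{\operatorname{err}}
\newcommand{\vs}{\mathrm{VS}}
\newcommand{\dN}{d_{\mathrm N}}
\newcommand{\dDS}{d_{\mathrm{DS}}}
\newcommand{\hPhi}{\widehat\Phi}

\title{\bfseries An Algorithmic Principle for Multiclass Learning:\\
Near-Optimal Sample Complexity in Polynomial Time with an ERM Oracle}
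\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DS dimension $\dDS$ determines how many examples a multiclass problem requires, but the known learners attaining that number orient one-inclusion graphs of exponential size. The familiar alternatives, including proper learning and global or local regularization, fail on some learnable problems. This leaves open whether any tractable rule is nearly optimal for every class.

We give such a rule. It discards a candidate label when assuming that label would noticeably reduce the ability of the class to fit random labels, and then repeats on the labels that remain. For every class with $K$ labels, the resulting PAC learner has sample complexity
\[
O\!\left(\frac{\dDS\log(2\dDS)+\log(1/\delta)}{\varepsilon}\right).
\]
This is independent of $K$ and within a factor $O(\log 2\dDS)$ of optimal. The learner runs in time polynomial in $K$ and the sample size, and it accesses the class only through the optimal value of empirical risk minimization. We also obtain the optimal agnostic sample complexity in polynomial time, up to logarithmic factors. Polynomial dependence of the running time on $K$ is necessary.
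\end{abstract}

\section{Introduction}\label{sec:intro}

A satisfactory theory of classification should supply a learner that is economical in both data and computation. Fix a domain $\CX$, labels $[K]=\{1,\dots,K\}$, and a class $\CH\subseteq[K]^\CX$. The learner sees $n$ points drawn independently from an unknown distribution $D$ and labeled by an unknown $h^\star\in\CH$. It must return a predictor $f$ with small error
\[
\err(f)=\PP_{x\sim D}\big[f(x)\ne h^\star(x)\big].
\]

For $K=2$, empirical risk minimization (ERM) is nearly optimal for every class. Thus anyone who can optimize over $\CH$ can also learn it from about as few examples as possible.

For large $K$, no such statement has been available. Error $\varepsilon$ with confidence $1-\delta$ takes $\Theta((\dDS+\log(1/\delta))/\varepsilon)$ examples \citep{HMZ24,Pab26}. The upper bound comes from orienting the one-inclusion graph of the class, which can have $K^{\dDS}$ vertices or more. The guarantee for ERM instead scales with $\dN\log K$, where $\dN$ is the Natarajan dimension \citep{BCHL95}. Every proper learner may need $\Omega(\log K)$ examples even when $\dDS=1$ \citep{DS14}.

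The natural repairs fail as well. Aggregating boundedly many proper learners is not enough \citep{AHV25}. \citet{ADSSTW26} ruled out proper learning of a larger class, structural risk minimization, and local regularization. They concluded by asking for tractable learning rules beyond properness and regularization. We study the following quantitative form of their question.

\begin{question}\label{q:main}
Is there one polynomial-time algorithm that, given an ERM oracle for an arbitrary multiclass problem, learns it with nearly optimal sample complexity?
\end{question}

\citet{DG24} showed that the answer is negative when there are infinitely many labels. For $K$ labels, they gave a learner making $K\cdot\mathrm{poly}(n)$ oracle calls, whose sample complexity scales as $\widetilde O(\dN^3\log^4K)$. To our knowledge, all previously published guarantees for general oracle-efficient learners deteriorate with $K$ when $\dDS$ is held fixed. We show that only the running time has to depend on $K$.

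\subsection{Results}

We answer Question~\ref{q:main} affirmatively, with running time polynomial in $n$ and $K$. Throughout, put
\begin{equation}\label{eq:kappa}
\kappa:=\dDS+\dN\cdot\min\{\log_2\dN,\ \log_2\log_2K\}\ \le\ \dDS\log_2(2\dDS).
\end{equation}

\begin{itemize}
\item \textbf{A principle.}
The \emph{capacity} of a version space is the expected number of random examples that its best member fits. Our algorithm, the \emph{sieve}, repeatedly deletes the labels that would lower this capacity. By itself it learns every class within a factor $O(1+\log\log K+\log(1+n/\dN))$ of the optimal expected error, without using one-inclusion graphs (Theorem~\ref{thm:sieve}). Stopping it once polynomially many label patterns remain, and then ranking those patterns greedily, removes the dependence on $K$ (Theorem~\ref{thm:peel}).

\item \textbf{Near-optimal realizable learning.}
Our main result is an oracle-efficient learner with sample complexity $O((\kappa+\log(1/\delta))/\varepsilon)$ (Theorem~\ref{thm:main}). Its dependence on $\varepsilon$ and $\delta$ is optimal. It needs to know neither dimension, and its oracle returns only a number.

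\item \textbf{Agnostic learning and the cost of labels.}
We give an oracle-efficient agnostic learner with sample complexity $\widetilde O(\dDS/\varepsilon+(\dN+\log(1/\delta))/\varepsilon^2)$ (Theorem~\ref{thm:agnostic}). This is optimal up to logarithmic factors \citep{CEHKMMZ25,Pab26}. We also show that a sample size independent of $K$ forces oracle queries of total length $\Omega(K)$ (Proposition~\ref{prop:lower}).
\end{itemize}

We do not reach the exactly optimal sample complexity, since $\kappa$ can exceed $\dDS$ by a logarithmic factor. Also, our learner calls the ERM oracle on unrealizable samples, even when its own data are realizable. We have not optimized constants.

\subsection{Techniques}

\paragraph{Preserving capacity.}
A regularizer scores individual hypotheses. We score the \emph{set} of hypotheses that would remain if a label were correct. For intuition, take the first Cantor class of \citet{DS14}, in which each hypothesis uses a common label $\star$ and one private label. Assuming a private label leaves a single hypothesis, which fits noise poorly. Assuming $\star$ leaves many. Capacity therefore favors $\star$, which is the improper prediction that this class requires.

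\paragraph{Shrinking the menus.}
Give each training point and the test point a menu of candidate labels, of average size $L$. Draw about $\dN L^{1/10}$ random examples from the menus. A counting argument shows that the best hypothesis fits only $O(\dN)$ of them in expectation. This has two consequences.

First, the capacity can drop by a constant only $O(\dN)$ times. After conditioning on $O(\dN)$ training examples, no training label lowers it noticeably. Second, a label that preserves capacity would raise the best fit if it were added to the noise. Since the best fit is small compared with the amount of noise, few labels can have this property. Keeping only those labels shrinks the menus by a power of $L$.

\paragraph{Generalization.}
The sieve behaves identically if we hide a label on which it never conditioned. Its leave-one-out errors are therefore at most $O(\dN)$ per round. Each round reduces $\log L$ by a constant factor, so $O(\log\dN)$ rounds bring $L$ from $K$ down to $K^{1/\dN}$. This is the scale at which the surviving patterns can be listed in polynomial time.

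\paragraph{The optimal dependence on $\varepsilon$.}
The argument so far loses a factor $\log(n/\dN)$. To remove it, we run the sieve only on the mistakes of a previous predictor. The old and new predictors then offer two labels at each point, and an optimal binary learner chooses between them.

\subsection{Related work}

\paragraph{Multiclass learnability.}
\citet{DS14} introduced the DS dimension. \citet{BCDMY22} proved that it characterizes learnability, and introduced the strategy of first learning short menus. Menus also appear in the boosting algorithm of \citet{BDMM23} and the agnostic learner of \citet{CEHKMMZ25}. In these works they come from one-inclusion predictors or from a given learner. \citet{Pab26}, building on \citet{HMMS26}, proved the density bound that we use in the last step of Theorem~\ref{thm:peel}. A combinatorial precedent for repeatedly taking roots of the number of labels is the doubly logarithmic dimension bound of \citet{CKV19} for square-free flag complexes with top homology.

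\paragraph{Regularization.}
\citet{ADDST24} expressed optimal learners through local regularizers that depend on the unlabeled sample and are derived from its one-inclusion graph. \citet{ADSSTW26} and \citet{Hou26} showed that a fixed local regularizer is insufficient. The sieve is improper and uses no fixed preference among hypotheses, so these barriers do not apply to it.

\paragraph{Sources of the method.}
Predicting so as to keep the version space complex goes back to \citet{Lit88}, and is close to Vapnik's principle of maximal contradiction \citep{WCSBV06}. Evaluating such a potential by ERM on random labels is the random playout of \citet{RSS12}. Lemma~\ref{lem:few} uses the self-bounding property of \citet{BLM00}, and its role resembles that of sampling in the linear programming algorithm of \citet{Cla95}. Our leave-one-out argument is the one for stable compression schemes \citep{BHMZ20}. The confidence amplification follows \citet{ACSZ23}. The agnostic reduction follows \citet{DMY16} and \citet{CEHKMMZ25}.

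\section{Preliminaries}\label{sec:prelim}

A hypothesis $h$ \textbf{fits} an example $(x,y)$ if $h(x)=y$. The \textbf{version space} $\vs(S)$ consists of the members of $\CH$ fitting every example of $S$, and $S$ is \textbf{realizable} if $\vs(S)\neq\varnothing$. We assume that all events considered are measurable, as they are when $\CX$ is countable.

The \textbf{Natarajan dimension} $\dN$ is the largest $k$ such that the restriction of $\CH$ to some $k$ points contains a product of $k$ two-element sets. Two label vectors are \textbf{$i$-neighbors} if they differ exactly in coordinate $i$. The \textbf{DS dimension} $\dDS$ is the largest $k$ such that the restriction of $\CH$ to some $k$ points contains a nonempty set in which every vector has an $i$-neighbor for every $i\in[k]$. We abbreviate $d:=\dN$ and assume $1\le d<\infty$. In particular $K\ge2$, and always $d\le\dDS$.

\subsection{The oracle model}\label{sec:oracle}

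\begin{definition}
The \textbf{ERM oracle} takes a finite list of examples, with repetitions allowed, and returns the largest number of them fitted by one $h\in\CH$. A randomized learner is \textbf{oracle-efficient} if it accesses $\CH$ only through this oracle, and both training on $n$ examples and predicting at a point take time $\mathrm{poly}(n,K)$. The polynomial is the same for all classes, and a query costs its length.
\end{definition}

All random choices are read from a seed drawn during training, so the output is a fixed function on $\CX$. When a subroutine receives an input violating its assumptions, its prediction may be arbitrary.

Fix points $x_1,\dots,x_N$, not necessarily distinct. A \textbf{pair} $(i,y)$ stands for the example $(x_i,y)$. Given \textbf{menus} $M_1,\dots,M_N\subseteq[K]$, write
\[
W(M):=\{(h(x_1),\dots,h(x_N)):h\in\CH\}\cap(M_1\times\dots\times M_N).
\]
The oracle supports two operations that we use repeatedly.

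\paragraph{Constrained fitting.}
Let $T$ be a set of pairs and $z_1,\dots,z_m$ a list of pairs. Query this list together with $m+1$ copies of $T$, and subtract $(m+1)|T|$ from the answer. The result is negative if $T$ is unrealizable. Otherwise it is the largest number of the $z_s$ fitted by a member of $\vs(T)$.

\paragraph{Enumeration.}
The set $W(M)$ is nonempty exactly when the query $\{(i,y):y\in M_i\}$ returns $N$. By fixing coordinates one at a time, we can list $W(M)$ lexicographically in polynomial time per element.

\subsection{Transductive rules}

A \textbf{transductive rule} receives $x_1,\dots,x_N$ and all their labels except one, and predicts the hidden label. It has \textbf{bound} $B$ if, on every realizable sequence of $N$ examples,
\[
\sum_{j=1}^N\PP[\text{the rule errs when label $j$ is hidden}]\le B(N).
\]
We use such a rule as a learner by inserting the test point at a uniformly random position of the training sequence. The next two lemmas pass between rules and learners.

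\begin{lemma}\label{lem:restrict}
Let $Q\subseteq\CX$ have mass $p$. Suppose a rule has a concave bound $B:[0,\infty)\to[0,\infty)$ on sequences from $Q$ labeled by $h^\star$. Train it on those of $n$ independent examples that lie in $Q$. The probability that an independent test point lies in $Q$ and is misclassified is at most $B((n+1)p)/(n+1)$.
\end{lemma}
\begin{proof}
Condition on the number $N$ of the $n+1$ points that lie in $Q$. The test point is among them with probability $N/(n+1)$. If so, it occupies a uniform position in an i.i.d.\ sequence, and is misclassified with probability at most $B(N)/N$. Finally, $\E B(N)\le B((n+1)p)$ by Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:resample}
Fix $N$ examples. Suppose a learner trained on $n=\lfloor N/2\rfloor$ uniform draws from them has expected error at most $b/(n+1)$ on them. To predict label $j$, train it on $n$ uniform draws from the positions other than $j$. The error probabilities of this rule sum to at most $4b$.
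\end{lemma}
\begin{proof}
Unrestricted draws avoid $j$ with probability $(1-1/N)^n\ge1/2$. Conditioning on this event at most doubles the error probability at $j$. The sum is thus at most $2Nb/(n+1)\le4b$.
\end{proof}

\subsection{Known results}

\begin{fact}[\citealp{HL95}]\label{fact:count}
If $W\subseteq M_1\times\dots\times M_k$ has Natarajan dimension at most $d$, then
\[
|W|\le\sum_{I\subseteq[k],\ |I|\le d}\ \prod_{i\in I}\binom{|M_i|}{2}.
\]
\end{fact}

\begin{fact}[\citealp{Pab26}]\label{fact:density}
Let $U\subseteq[K]^N$ have DS dimension at most $D_0$. For each $i$, partition $U$ into edges, the maximal sets of vectors agreeing outside coordinate $i$. Then $\sum_e(|e|-1)\le D_0|U|$, where the sum runs over the edges in all $N$ directions.
\end{fact}

\begin{fact}[\citealp{AHLZ24}]\label{fact:three}
Fix a binary class of VC dimension at most $d$, a consistent proper learner, and a realizable distribution. The majority vote of the learner's outputs on three independent samples of size $n$ has expected error $O(d/n)$.
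\end{fact}

\section{Learning by Preserving Capacity}\label{sec:sieve}

We define the sieve in Section~\ref{sec:def} and analyze one round in Section~\ref{sec:round}. Sections~\ref{sec:bound} and~\ref{sec:peel} derive transductive bounds, the second of which is independent of $K$.

\subsection{The sieve}\label{sec:def}

Given menus, call position $i$ \textbf{active} if $|M_i|\ge2$. Let
\[
Z:=\{(i,y):i\text{ is active},\ y\in M_i\}.
\]
When $Z\neq\varnothing$, let $L\ge2$ be the average size of an active menu.

\begin{definition}[Capacity]
Let $z_1,z_2,\dots$ be independent uniform elements of $Z$. The \textbf{capacity} of a realizable set $T$ of pairs at noise size $m$ is
\[
\Phi_m(T):=\E\Big[\max_{h\in\vs(T)}\#\{s\le m:h\text{ fits }z_s\}\Big].
\]
For unrealizable $T$, set $\Phi_m(T)=-\infty$. We write $T+z$ for $T\cup\{z\}$.
\end{definition}

\begin{definition}[The sieve]\label{def:sieve}
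The input consists of $x_1,\dots,x_N$ and the labels $y_i$ at the visible positions. Unless other initial menus are specified, set $M_i=[K]$ for every $i$, visible or not. Set $T=\varnothing$. Perform the following round $R:=\lceil20\log_2(NK)\rceil$ times, stopping early if $Z=\varnothing$.
\begin{enumerate}
\item \emph{Draw noise.} Draw a pool of independent noise sequences of length $300NK$ from the current $Z$. Define $\hPhi_m$ as $\Phi_m$, with the average over this pool replacing the expectation.
\item \emph{Calibrate.} Let $m$ be the least integer in $[L^{1/10},300NK]$ with $\hPhi_m(\varnothing)\le mL^{-1/10}$. If there is none, take $m=300NK$.
\item \emph{Condition.} Call $z\in Z$ \textbf{costly} if $\hPhi_m(T+z)<\hPhi_m(T)-0.01$ for the current $T$. While some visible pair $(i,y_i)\in Z$ is costly, add the one with least $i$ to $T$.
\item \emph{Prune.} Delete from the menus all pairs that are now costly.
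\end{enumerate}
At the hidden position, predict the least label remaining in its menu, or $1$ if none remains.
\end{definition}

Call a round \textbf{accurate} if $|\hPhi_m(T)-\Phi_m(T)|\le0.001$ for all $m\le300NK$ and all realizable $T$. There are at most $(K+1)^N$ such sets. By Hoeffding's inequality, a pool of size $\mathrm{poly}(N,K)$ makes each round accurate with conditional probability at least $1-1/(NR)$. We use such a pool. Then all rounds of a given run are accurate with probability at least $1-1/N$.

Constrained fitting evaluates $\hPhi_m$ and recognizes unrealizable sets. Step~3 adds at most $N$ pairs. Hence the sieve is oracle-efficient.

\subsection{Progress in one round}\label{sec:round}

The first lemma says that the class fits noise poorly. It holds however unequal the menus are.

\begin{lemma}\label{lem:noise}
For $m^*:=\lfloor300dL^{1/10}\rfloor$, we have $\Phi_{m^*}(\varnothing)\le m^*L^{-1/10}-0.05$.
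\end{lemma}
\begin{proof}
Put $k=300d$ and $\rho=L^{1/10}$. Let $a$ be the number of active positions, so that $|Z|=aL$.

\paragraph{Fitting $k$ given draws.}
Cut each active menu into as few blocks as possible of size at most $\ell:=\lceil10L\rceil\le11L$. This produces at most $a+aL/\ell\le1.1a$ blocks. Fix a sequence of $k$ blocks, allowing repetitions. The realizable ways to choose one pair from each form a class of Natarajan dimension at most $d$. By Fact~\ref{fact:count}, their number is at most
\[
(ek/d)^d\ell^{2d}\le(2^{17}L^2)^d\le L^{19d}.
\]
Since $1.1\le2^{0.15}\le L^{0.15}$, the probability that $k$ independent uniform pairs are jointly realizable is at most
\[
\frac{(1.1a)^kL^{19d}}{(aL)^k}\le L^{-0.85k+19d}.
\]

\paragraph{Choosing the $k$ draws.}
Let $u=\rho-1$. The binomial theorem and $m^*\le\rho k$ give
\[
\binom{m^*}{k}\le u^k(1+1/u)^{\rho k}=\big(\rho\,(1+1/u)^u\big)^k.
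\]
The function $(1+1/u)^u$ increases to $e$. For $u\le1/4$ it is at most $5^{1/4}<2^{0.6}\le\rho^6$. For $u>1/4$ it is at most $e<1.25^6<\rho^6$. Thus $\binom{m^*}{k}\le\rho^{7k}=L^{0.7k}$.

\paragraph{The expected fit.}
By a union bound, some hypothesis fits at least $k$ of the $m^*$ draws with probability at most $L^{-0.15k+19d}=L^{-26d}$. Hence
\[
\Phi_{m^*}(\varnothing)\le k-1+m^*L^{-26d}\le k-1+300d\,2^{-25d}\le k-0.99.
\]
On the other hand, $m^*/\rho>k-1/\rho>k-0.94$.
\end{proof}

The second lemma says that a version space fitting noise poorly has few capacity-preserving pairs.

\begin{lemma}\label{lem:few}
Let $T$ be realizable, $m\ge1$, and $0\le\gamma<1$. The fraction $\alpha$ of pairs $z\in Z$ with $\Phi_m(T+z)\ge\Phi_m(T)-\gamma$ satisfies
\[
\alpha\le\frac{\Phi_m(T)}{(1-\gamma)m}.
\]
\end{lemma}
\begin{proof}
We bound $\Delta:=\Phi_{m+1}(T)-\Phi_m(T)$ from both sides.

Condition on $z_{m+1}=z$. The expected best fit to all $m+1$ draws is at least $\Phi_m(T)$. It is also at least $1+\Phi_m(T+z)$, since every member of $\vs(T+z)$ fits $z$. Averaging over $z$ gives $\Delta\ge(1-\gamma)\alpha$.

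Now fix $m+1$ draws and a best-fitting $h\in\vs(T)$. Deleting a draw that $h$ does not fit leaves the optimum unchanged. Deleting any other draw lowers it by at most one. Summing over the deleted draw and taking expectations gives
\[
(m+1)\Delta\le\Phi_{m+1}(T)=\Phi_m(T)+\Delta.
\]
Thus $\Delta\le\Phi_m(T)/m$.
\end{proof}

\begin{lemma}\label{lem:round}
Suppose $N\ge d$ and the visible examples are realizable. An accurate round adds at most $30000d$ pairs to $T$, and multiplies $|Z|$ by at most $L^{-1/20}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:noise}, the value $m^*$ passes the test in Step~2. The chosen $m$ therefore passes it too, and $m\le m^*$. For every realizable $T$,
\[
0\le\hPhi_m(T)\le\hPhi_m(\varnothing)\le mL^{-1/10}\le300d.
\]
The set $T$ consists of visible examples and so stays realizable. Each addition lowers $\hPhi_m(T)$ by more than $0.01$. This proves the first claim.

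Let $T$ be the set at the end of Step~3. Accuracy and $m\ge L^{1/10}$ give $\Phi_m(T)\le1.001\,mL^{-1/10}$. Every pair surviving Step~4 satisfies $\Phi_m(T+z)\ge\Phi_m(T)-0.012$. By Lemma~\ref{lem:few}, the surviving fraction is at most
\[
\frac{1.001}{0.988}L^{-1/10}\le2^{1/20}L^{-1/10}\le L^{-1/20}.\qedhere
\]
\end{proof}

\subsection{The error of the sieve}\label{sec:bound}

\begin{theorem}\label{thm:sieve}
Let $2\le K_0\le K$. Suppose the initial menus depend only on the points, contain the true labels, and have size at most $K_0$. Then the sieve has transductive bound
\[
O\Big(d\,\big(1+\log_2\log_2K_0+\ln(1+N/d)\big)\Big).
\]
\end{theorem}
\begin{proof}
The claim is trivial for $N<d$, so assume $N\ge d$. Fix a realizable sequence. The \emph{full run} is the execution with all $N$ labels visible. We use one seed for the full run and for the $N$ runs with a hidden label. Seeds for which the full run has an inaccurate round contribute at most $N\cdot(1/N)=1$ expected error. Fix any other seed.

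\paragraph{The number of rounds.}
Let $P_t$ be the value of $|Z|$ after $t$ rounds of the full run, with $P_t=0$ after an early stop. The next round has $L\ge\max\{2,P_t/N\}$. Lemma~\ref{lem:round} therefore gives
\[
P_{t+1}\le2^{-1/20}P_t
\qquad\text{and}\qquad
P_{t+1}/N\le(P_t/N)^{19/20}.
\]
Let $q\ge1$. Since $P_0/N\le K_0$, the second inequality gives $P_t/N\le K_0^{1/q}$ after $\lceil20\ln q\rceil$ rounds. Applying the first inequality from then on, we obtain
\begin{equation}\label{eq:rounds}
P_t\le dK_0^{1/q}
\qquad\text{once}\qquad
t\ge t(q):=\lceil20\ln q\rceil+\lceil20\log_2(N/d)\rceil.
\end{equation}
The first inequality also gives $P_R\le1$. As $|Z|$ cannot equal $1$, the full run ends with no active position.

\paragraph{The size of $T$.}
Take $q=\log_2K_0$ in \eqref{eq:rounds}. After $t(q)$ rounds we have $|Z|\le2d$, so at most $d$ positions are active. Only active positions enter $T$, each at most once. The final set thus satisfies $|T|\le30000d\,t(q)+d$.

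\paragraph{Hiding a label.}
When Step~3 ends, no visible pair is costly. The full run therefore never deletes a true label, and ends with $M_i=\{y_i\}$ for every $i$.

Suppose position $j$ never enters $T$ in the full run, and hide its label. The two runs coincide step by step. Indeed, labels are consulted only in Step~3. Whenever the full run finds a costly visible pair, the least one is not at $j$, so the other run selects the same pair. Whenever the full run finds none, neither does the other. The prediction at $j$ is thus correct. Hence there are at most $|T|$ errors.
\end{proof}

\subsection{Removing the dependence on the number of labels}\label{sec:peel}

For very large $K$, the last rounds of the sieve can be replaced by a direct computation.

\begin{definition}[The sieve with peeling]
Run the sieve from the menus $[K]$. At the start and after each round, list up to $K^5+1$ elements of $W(M)$. As soon as $|W(M)|\le K^5$, stop and order $W(M)$ as follows. Repeatedly remove a vector that has neighbors among the remaining vectors in the fewest directions, breaking ties lexicographically. Among the vectors agreeing with all visible labels, predict with the one removed last. If there is no such vector, or the stopping test never succeeds, predict $1$.
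\end{definition}

This is the usual greedy orientation, applied to a graph with at most $K^5$ vertices. The rule is oracle-efficient.

\begin{theorem}\label{thm:peel}
For an absolute constant $C$ and $\kappa$ as in \eqref{eq:kappa}, the sieve with peeling has transductive bound
\[
B(N)=C\big(\kappa+d\ln(1+N/d)\big).
\]
\end{theorem}
\begin{proof}
As before, assume $N\ge d$ and fix a seed for which the full run of the plain sieve is accurate. The new full run is an initial segment of that run. Its stopping test succeeds at the latest when no active position remains.

\paragraph{The size of $T$.}
If $K<2^d$, the minimum in \eqref{eq:kappa} is $\log_2\log_2K$, and we use the bound on $|T|$ from Theorem~\ref{thm:sieve}. Suppose $K\ge2^d$, so that the minimum is $\log_2d$. If the run lasts $t(d)$ rounds, then $|Z|\le dK^{1/d}$ by \eqref{eq:rounds}. Apply Fact~\ref{fact:count}, in which only sets $I$ of active positions contribute:
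\[
|W(M)|\le\Big(\sum_{|I|\le d}\prod_{i\in I}|M_i|\Big)^2
\le\Big(\sum_{s=0}^d\frac{|Z|^s}{s!}\Big)^2
\le(Ke^d)^2\le K^5.
\]
So the run stops within $t(d)$ rounds, and $|T|\le30000d\,t(d)$. In both cases $|T|=O(\kappa+d\ln(1+N/d))$.

\paragraph{Errors outside $T$.}
Let $U\subseteq W(M)$ be nonempty. An edge with $|e|\ge2$ satisfies $|e|\le2(|e|-1)$. By Fact~\ref{fact:density}, the average vector of $U$ has neighbors in $U$ in at most $2\dDS$ directions. The true vector $y$ lies in $W(M)$. At the moment of its removal, it therefore has neighbors in at most $2\dDS$ directions.

Hide a position $j$ that never enters $T$. The stopping test depends only on the menus, so this run produces the same $W(M)$ and the same order as the full run. It errs only if a $j$-neighbor of $y$ is removed after $y$. There are at most $2\dDS$ such positions, and so at most $|T|+2\dDS$ errors in total.
\end{proof}

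\section{Near-Optimal PAC Learning in Polynomial Time}\label{sec:pac}

We now convert the transductive bounds into realizable and agnostic PAC guarantees. We then show that the dependence of the running time on $K$ cannot be avoided.

\subsection{Realizable learning}

\begin{theorem}[Main theorem]\label{thm:main}
There is a single oracle-efficient learner with the following property. For every class $\CH\subseteq[K]^\CX$, target $h^\star\in\CH$, distribution $D$, and $\delta\in(0,1)$, its output $f$ on $n$ examples satisfies
\[
\err(f)=O\!\left(\frac{\kappa+\ln(1/\delta)}{n}\right)
\]
with probability at least $1-\delta$. The implied constant is absolute. In particular, its sample complexity is $O((\dDS\log(2\dDS)+\log(1/\delta))/\varepsilon)$.
\end{theorem}
\begin{proof}
We first obtain this rate in expectation, and then amplify the confidence.

\paragraph{Choosing between two predictors.}
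Fix predictors $f$ and $g$. Consider a realizable sequence with $y_i\in M_i:=\{f(x_i),g(x_i)\}$ for all $i$. Encode a vector of $W(M)$ by recording where it agrees with $f$. This makes $W(M)$ a binary class on the domain $[N]$. It has VC dimension at most $d$ and contains the true vector.

Enumeration provides an efficient consistent proper learner for this class, which returns the lexicographically first consistent vector. By Fact~\ref{fact:three} and Lemma~\ref{lem:resample}, there is an oracle-efficient rule with bound $cd$ on such sequences, for an absolute constant $c$. Call it the \emph{two-label rule}.

\paragraph{Learning from previous mistakes.}
Let $f_0\equiv1$. Stage $s\ge1$ takes two fresh samples, each of size $2^s-1$, and uses fresh seeds.
\begin{enumerate}
\item Train the sieve with peeling on the examples of the first sample that $f_{s-1}$ misclassifies. Call the result $g_s$.
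\item Train the two-label rule for $f_{s-1}$ and $g_s$ on the examples of the second sample that at least one of them fits. Call the result $f_s$.
\end{enumerate}
Apply Lemma~\ref{lem:restrict} to the error region of $f_{s-1}$. Conditional on $f_{s-1}$, the expected mass on which both $f_{s-1}$ and $g_s$ err is at most $2^{-s}B(2^s\err(f_{s-1}))$. Apply the lemma again to the region where at least one of them is correct. The expected mass of errors of $f_s$ in this region is at most $2^{-s}cd$.

Put $u_s=2^s\,\E\err(f_s)$. Since $B$ is concave,
\[
u_s\le B(2u_{s-1})+cd=C\kappa+cd+Cd\ln(1+2u_{s-1}/d).
\]
There is an absolute $C'$ such that $C\ln(1+2v)\le v/2+C'$ for all $v\ge0$. Hence $u_s\le u_{s-1}/2+O(\kappa)$. As $u_0\le1$, we get $u_s=O(\kappa)$ for all $s$.

The first $s$ stages use fewer than $2^{s+2}$ examples. Running as many stages as $n$ examples permit gives expected error $O(\kappa/(n+1))$. To predict at $x$, tabulate $g_1,f_1,g_2,f_2,\dots$ in this order on the training points and on $x$. This takes $O(n\log n)$ calls to the two rules, so the learner is oracle-efficient.

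\paragraph{Confidence.}
Lemma~\ref{lem:confidence} converts this learner into one with the stated guarantee, using a plurality vote of at most $n$ runs.
\end{proof}

\begin{remark}
The proof also covers infinite label sets with \emph{pointwise finite range}, provided the learner is given the finite sets $\{h(x):h\in\CH\}$. On each transductive sequence, rename the labels at each point and take $K\ge2$ to bound the sizes of these sets. The sample complexity is still $O((\dDS\log(2\dDS)+\log(1/\delta))/\varepsilon)$. The running time is polynomial in $n$ and the largest range encountered.
\end{remark}

\subsection{Agnostic learning}

Here the examples come from an arbitrary distribution on $\CX\times[K]$, and $\err(f)=\PP[f(x)\neq y]$. We use one further known result.

\begin{fact}[\citealp{CEHKMMZ25}]\label{fact:menu}
Given a finite family $\CF$ of predictors and $n$ independent examples, a multiplicative-weights procedure selects $f_1,\dots,f_n\in\CF$ such that, for each fixed $f\in\CF$ and $\delta\in(0,1/2)$, with probability at least $1-\delta$,
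\[
\PP\big[f(x)=y,\ y\notin\{f_1(x),\dots,f_n(x)\}\big]=O\!\left(\frac{\log(|\CF|/\delta)}{n}\right).
\]
The procedure updates one weight per predictor per example, and so uses $\mathrm{poly}(n,|\CF|)$ operations and predictor evaluations.
\end{fact}

\begin{theorem}\label{thm:agnostic}
There is an oracle-efficient learner that, given $\dN$, $\dDS$, $\delta\in(0,1/2)$, and $3n$ independent examples with $n\ge2$, outputs with probability at least $1-\delta$ a predictor $f$ satisfying
\[
\err(f)\le\inf_{h\in\CH}\err(h)+O\!\left(\sqrt{\frac{\dN\log^3n+\log(1/\delta)}{n}}+\frac{\kappa\log^2n}{n}\right).
\]
\end{theorem}
\begin{proof}
We may assume that the expression inside $O(\cdot)$ is smaller than a suitable absolute constant, since otherwise the claim is trivial. This supplies the size conditions in Lemma~\ref{lem:boost}. Fix $h\in\CH$ whose error is within $1/n$ of the infimum, and split the data into three samples of size $n$. Each of the constantly many events below fails with probability $O(\delta)$, so it suffices to rescale $\delta$ at the end.

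\paragraph{Menus of size at most $2^n$.}
We construct menus $\mu(x)$ of size at most $2^n$ such that
\begin{equation}\label{eq:cover}
\PP\big[h(x)=y,\ y\notin\mu(x)\big]=O\!\left(\frac{\kappa\log^2n+\log(1/\delta)}{n}\right).
\end{equation}
If $K\le2^n$, take $\mu(x)=[K]$.

Suppose $K>2^n$. By Theorem~\ref{thm:peel}, the sieve with peeling has expected error at most $1/10$ from $O(\kappa)$ realizable examples. Let $\CF$ be the family that Lemma~\ref{lem:boost} associates with this learner and the first sample. It has at most $\exp(O(\kappa\log^2n))\le2^n<K$ names, so it can be listed in polynomial time.

Apply part (a) of that lemma to the examples fitted by $h$, and then apply part (c). Some $f'\in\CF$ has $\PP[h(x)=y\neq f'(x)]$ bounded as in \eqref{eq:cover}. Run the procedure of Fact~\ref{fact:menu} on $\CF$ and the second sample, and set $\mu(x)=\{f_1(x),\dots,f_n(x)\}$. Its guarantee for $f'$ gives \eqref{eq:cover}.

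\paragraph{Learning within the menus.}
Among the examples of the third sample with $y\in\mu(x)$, find a largest realizable subsample $S'$. To do so, go through these examples once, deleting each one whose deletion leaves the oracle's value unchanged. Every retained example belongs to every largest realizable subset of the final list, so that list is realizable.

Use the sieve with initial menus $\mu(x_i)$. By Theorem~\ref{thm:sieve}, it has expected error at most $1/10$ from $O(d\log n)$ examples, under every distribution supported on $S'$. Part (a) of Lemma~\ref{lem:boost} efficiently finds a predictor $f$ fitting all of $S'$. By part (b),
\[
\err(f)\le1-\frac{|S'|}{n}+O\!\left(\sqrt{\frac{d\log^3n+\log(1/\delta)}{n}}\right).
\]
The examples with $h(x)=y\in\mu(x)$ form a candidate for $S'$. Hoeffding's inequality therefore gives
\[
1-\frac{|S'|}{n}\le\err(h)+\PP\big[h(x)=y,\ y\notin\mu(x)\big]+O\!\left(\sqrt{\frac{\log(1/\delta)}{n}}\right).
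\]
Combining these bounds with \eqref{eq:cover} proves the theorem.
\end{proof}

\subsection{The running time must depend on the number of labels}

The following is a finite-label counterpart of the impossibility result of \citet{DG24}. It holds even if the oracle returns a minimizing hypothesis.

\begin{proposition}\label{prop:lower}
Let $r=2n+4^n$. Suppose a learner uses $n\ge1$ examples, and its queries for training and one prediction have total length at most $K/(4r)-1$. Then it has expected error at least $1/4$ for some class with $K$ labels and $\dDS=1$, some ERM oracle, and some realizable distribution.
\end{proposition}
\begin{proof}
Let $\CX=[2n]$. Choose $r$ distinct labels uniformly at random: $\sigma_x$ for $x\in\CX$, and $\lambda_J$ for $J\subseteq\CX$. Let $h_J(x)=\sigma_x$ for $x\in J$, and $h_J(x)=\lambda_J$ otherwise. On two or more points, a pattern containing some $\lambda_J$ has no neighbor in any other coordinate, and only one pattern contains no such label. Hence $\dDS=1$.

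Take the target $h_\CX$ and the uniform distribution. The oracle returns the first optimal $h_J$ in a fixed order of nondecreasing $|J|$. Let $A$ be the set of training points. Call the labels $\sigma_x$ with $x\in A$ and $\lambda_J$ with $J\subseteq A$ \emph{known}, and the remaining chosen labels \emph{hidden}.

If a query contains no hidden label, then $h_{J\cap A}$ fits at least as many of its examples as $h_J$. The oracle then answers as it would for the subclass $\{h_J:J\subseteq A\}$. Condition on the sample, the test point, the seed, and the known labels, and simulate the learner with this subclass. The simulation names at most $K/(4r)$ labels, including its prediction. Each is hidden with probability at most $r/(K-r)\le2r/K$.

So with probability at least $1/2$, the real run equals the simulation and does not predict a hidden label. The test point lies outside $A$ with probability at least $1/2$, and its label is then hidden. The expected error is thus at least $1/4$ on average over the labels, and hence for some choice of them.
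\end{proof}

\section{Conclusion}

Empirical risk minimization is not a nearly optimal multiclass learner, but polynomially many calls to it are enough to build one. The calls are made on random labels, and they measure how much capacity each candidate prediction would leave. This gives realizable and agnostic sample complexities within logarithmic factors of the optimum, uniformly in the number of labels.

Two questions remain. We do not know whether the term $\dN\log\dN$ can be removed in polynomial time, or whether it reflects a real cost of efficiency. We also do not know whether the same bounds are possible with an oracle that only decides realizability.

\subsection*{AI Disclosure}
This paper, including its proofs, was produced by an AI system (Claude).

\appendix

\section{Auxiliary Probabilistic Lemmas}

Both lemmas below are known in essence. We prove them in a form that allows randomized learners and preserves oracle efficiency.

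\subsection{From expected error to high confidence}

The argument is that of \citet{ACSZ23}.

\begin{lemma}\label{lem:confidence}
Suppose an oracle-efficient learner has expected error at most $b/(n+1)$ for all $n\ge0$ and all realizable distributions, where $b\ge1$. Then a plurality vote of at most $n$ of its runs has error $O((b+\ln(1/\delta))/n)$ with probability at least $1-\delta$. The construction uses $n$ examples and depends on neither $b$ nor $\delta$.
\end{lemma}
\begin{proof}
Assume that $n$ is even, and let $t$ range over $n/2,\dots,n-1$. Let $h_t$ be the learner's output on $\lfloor(t+1)/2\rfloor$ uniform draws from the first $t$ examples, using independent randomness for each $t$. Put $e_t=\err(h_t)$. Let $\xi_t$ indicate that $h_t$ misclassifies example $t+1$.

\paragraph{Backward in time.}
Given the sample, the $\xi_t$ are independent. The conditional mean $p_t$ of $\xi_t$ depends only on example $t+1$ and the multiset of the first $t$ examples. Condition on the multiset of the first $t+1$ examples and on all later examples. This fixes $p_s$ for every $s>t$. By exchangeability and Lemma~\ref{lem:resample}, the conditional mean of $p_t$ is at most $4b/(t+1)$. Applying this in increasing order of $t$ gives
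\[
\E\,2^{\sum_t\xi_t}=\E\prod_t(1+p_t)\le\prod_t\Big(1+\frac{4b}{t+1}\Big)\le e^{4b}.
\]

\paragraph{Forward in time.}
Condition on the first $t$ examples and on the predictors up to $h_t$. The mean of $2^{-\xi_t}$ is then $1-e_t/2\le\exp(-e_t/2)$. Hence
\[
\E\Big[2^{-\sum_t\xi_t}\exp\Big(\tfrac12\sum_te_t\Big)\Big]\le1.
\]

\paragraph{The vote.}
By Cauchy--Schwarz, $\E\exp(\frac14\sum_te_t)\le e^{2b}$. Markov's inequality gives $\sum_te_t\le8b+4\ln(1/\delta)$ with probability at least $1-\delta$. Wherever the plurality vote errs, at least half of its $n/2$ voters err. Its error is therefore at most $\frac4n\sum_te_t$.
\end{proof}

\subsection{Boosting and compression}

Let $A$ be an oracle-efficient learner using $m_0\ge1$ examples, and let $S$ consist of $n\ge2$ i.i.d.\ examples. Put $t=\lceil7\ln n\rceil$. Assume $m_0t\le n/2$ and $e^{-n}\le\delta\le1/2$. Draw $t\lceil\log_2(t/\delta)\rceil$ seeds for $A$, independently of $S$.

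A \textbf{name} specifies $t$ runs of $A$, each by one of these seeds and a sequence of $m_0$ positions in $S$. It denotes the plurality vote of those runs. There are $\exp(O(k))$ names, where $k:=m_0\log^2n$. Let $\CF$ be the family of predictors they denote.

\begin{lemma}\label{lem:boost}
Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Let $S'\subseteq S$ be chosen independently of the seeds. Suppose $A$ has expected error at most $1/10$ under every distribution on $S'$. Then an oracle-efficient procedure finds $f\in\CF$ fitting all of $S'$.
\item[(b)] The error of every $f\in\CF$ exceeds its empirical error on $S$ by at most $O(\sqrt{(k+\log(1/\delta))/n})$.
\item[(c)] For a fixed $h$, every $f\in\CF$ that fits all examples of $S$ fitted by $h$ satisfies $\PP[h(x)=y\ne f(x)]=O((k+\log(1/\delta))/n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
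For (a), we may assume $S'\neq\varnothing$. Give each example of $S'$ weight one. In each of $t$ rounds, make $\lceil\log_2(t/\delta)\rceil$ attempts. An attempt runs $A$ with an unused seed on $m_0$ draws from the normalized weights. By Markov's inequality, it has weighted error at most $1/5$ with probability at least $1/2$. So with probability at least $1-\delta$, every round has a successful attempt.

Keep one successful predictor per round, and double the weights of the examples it misclassifies. The final total weight is at most $n\,1.2^t<2^{t/2}$. Each example is therefore misclassified in fewer than $t/2$ rounds, and the plurality vote fits it.

For (b) and (c), fix the seeds and a name. Its predictor is independent of the examples at the positions it does not mention, of which there are at least $n-m_0t\ge n/2$. Hoeffding's inequality on these examples and a union bound over names give (b), since the omitted positions change the empirical error by $O(m_0t/n)$. If $\PP[h(x)=y\ne f(x)]>\eta$, these examples all avoid that event with probability at most $e^{-\eta n/2}$. A union bound over names gives (c).
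\end{proof}

\end{document}
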